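# Graphical models for counts that survive random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random effects at the nodes give a count graphical model flexible marginals, but integrating them out can destroy its conditional independences. We determine when this happens, for two classes of independent effects with arbitrary distributions. If the effects are the rates in the node potentials of a Markov random field, no missing edge within a connected component survives. If they are additive, meaning that each is the rate of clusters of events rooted at its node, we classify all models that keep a given graph, under finite-mean and nondegeneracy conditions. These models are products of branching regressions, with feedback allowed, normalized by a determinant. The attainable graphs are exactly the moral graphs of directed graphs, cycles included. For nodewise regressions with Poisson offspring, the directed network and the random effect distributions are identifiable, and the exact posterior is consistent under a second moment condition. With bounded means, edge weights bounded below, uniform subcriticality and nondegenerate effects, this network on $p$ nodes is recovered from $O(\log p)$ observations in polynomial time. Feedback in these models is excitatory.

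## 1. Introduction

An undirected graphical model describes a random vector $X=(X_1,\ldots,X_p)$ by a graph on $V=\{1,\ldots,p\}$. A missing edge $(i,j)$ means that $X_i$ and $X_j$ are independent given the other coordinates. Counts such as neuron spikes or sequencing reads are usually overdispersed, and the standard remedy is a random effect at each node. The graph of the data is then the one that remains after these effects are integrated out.

The Poisson auto-model of Besag (1974) permits only negative interactions. Yang et al. (2013) and Inouye et al. (2016) obtained both signs by changing the support or the sufficient statistics, with normalizing constants that have no closed form. Latent Gaussian models accommodate overdispersion, but put the graph on unobserved intensities (Chiquet et al., 2018).

Roy and Dunson (2020) asked for a graph on the counts themselves, together with nonparametric marginals. Their CONGA model combines bounded edge potentials with independent random effects, whose distributions have Dirichlet process priors. Its Markov property is proved conditionally on the effects, and it is fitted by pseudo-likelihood. This leaves open which count models keep their graph once such effects are removed, and whether any of them has a tractable likelihood.

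Explicit count models are known for trees (Côté et al., 2024), decomposable graphs (Danielewska et al., 2023) and directed acyclic graphs (Gao et al., 2026). The formulas for decomposable graphs can lose the Markov property on a four-cycle (Danielewska and Kołodziejek, 2026). Among characterization results, Wolpert and Brown (2021) showed that nontrivial stationary, reversible, infinitely divisible Markov chains of counts are branching processes. Lu and Sun (2025) studied when linear regressions for counts are compatible as full conditionals.

We answer the question for two natural ways of introducing a random rate. Effects in the node potentials, as in CONGA, make every connected component complete. For additive effects, defined in Section 2.1, we prove an analogue of the Hammersley–Clifford theorem that lists all models keeping a given graph. The simplest of these is

$$
P_{A,D}(x)=\det(I-A)\prod_{j=1}^p\int \mathrm{Poi}\Big(x_j;\ \lambda+\sum_l A_{jl}x_l\Big)\,D_j(d\lambda). \tag{1}
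$$

Here $A$ is any nonnegative matrix with zero diagonal and spectral radius below one, and the $D_j$ are arbitrary distributions on $(0,\infty)$. Directed cycles are allowed. Thus (1) is a count version of the simultaneous autoregression of Whittle (1954), with the same determinant.

The normalization of (1) follows directly from the multivariate Lagrange formula of Good (1960). Univariate analogues are the Lagrange distributions of the second kind (Janardan and Rao, 1983). Our main contribution is the converse: within additive models, the Markov property of the observed counts forces a product of branching regressions and its determinant. We also prove identifiability of (1), established for acyclic $A$ by Gao et al. (2026), and graph recovery in high dimensions under the assumptions of Section 3.

Section 2 defines the models, and Section 3 states the results. Section 4 gives algorithms, and Section 5 discusses limitations. Proofs are in the Appendix.

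## 2. Modeling

Let $\mathbb N=\{0,1,\ldots\}$. We write $e_j$ for the $j$th unit vector, $s^x=\prod_j s_j^{x_j}$, and $[s^x]f$ for the coefficient of $s^x$ in $f$. The spectral radius is $\rho(\cdot)$, and pgf stands for probability generating function. A clique is a set of mutually adjacent nodes. The *moral graph* of a directed graph joins each node to its parents, and joins any two parents of a node.

Under a positive probability mass function (pmf) $P$ on $\mathbb N^p$, the variables $X_i$ and $X_j$ are independent given the rest exactly when

$$
P(x)P(x+e_i+e_j)=P(x+e_i)P(x+e_j)\quad\text{for all }x. \tag{2}
$$

The *graph of $P$* joins the pairs for which (2) fails. We call $P$ Markov with respect to $G$ if its graph is contained in $G$.

A *random effects model* is a family of positive pmfs $P_\lambda$, continuous in $\lambda\in(0,\infty)^p$. Each observation has its own independent effects $\lambda_j\sim D_j$, so its pmf is

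$$
P_D(x)=\int P_\lambda(x)\,D_1(d\lambda_1)\cdots D_p(d\lambda_p).
$$

The *observed graph* of the model is the union of the graphs of all the $P_D$.

### 2.1 Model

Raising a Poisson rate can be viewed as tilting the pmf, or as superposing further independent events. For dependent counts these operations differ. The first gives *effects in the node potentials*,

$$
P_\lambda(x)=\Psi(x)\lambda^x/Z(\lambda), \tag{3}
$$

where $\Psi>0$ and $Z(\lambda)<\infty$ for all $\lambda$. CONGA has this form.

The second gives an *additive model*,

$$
E_\lambda s^X=K_0(s)\exp\Big[\sum_{k=1}^p\lambda_k\{K_k(s)-1\}\Big]. \tag{4}
$$

Here $K_0$ is the pgf of a background count vector that vanishes with positive probability. For $k\ge1$, $K_k$ is the pgf of a cluster of events rooted at $k$. The cluster has finite mean, always contains an event at node $k$, and consists of that event alone with positive probability. These laws are otherwise arbitrary. In particular, no network or branching mechanism is assumed. Examples include common-shock Poisson models and counts of Hawkes process clusters.

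We next define the models that appear in the classification. Partition $V$ into blocks $B$. Give each block an innovation pgf $g_B$ on $\mathbb N^B$. For every $l\notin B$, give it an offspring pgf $\varphi_{Bl}$ on $\mathbb N^B$ with finite mean, and let $\mathrm{pa}(B)=\{l\notin B:\varphi_{Bl}\not\equiv1\}$. Put $A_{jl}=\partial_j\varphi_{Bl}(\mathbf 1)$ for $j\in B$, $l\notin B$, and $A_{jl}=0$ within blocks. The *feedback branching model* is

$$
P(x)=\det(I-A)\prod_B\,[z_B^{x_B}]\Big\{g_B(z_B)\prod_{l\notin B}\varphi_{Bl}(z_B)^{x_l}\Big\}. \tag{5}
$$

The factor for $B$ is the probability that its innovation and the offspring of the events outside $B$ add up to $x_B$. These factors are generally not the full conditionals of $P$. Model (1) has singleton blocks, mixed Poisson innovations and Poisson offspring. Its directed graph has $l\to j$ when $A_{jl}>0$.

Let $\phi_l(z)=\prod_{B\not\ni l}\varphi_{Bl}(z_B)$. Let $u(s)$ be the power series solution of $u_l=s_l\phi_l(u)$, and put $M_{lj}(s)=s_l\,\partial_j\phi_l(u(s))$.

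**Lemma 1.** *If $\rho(A)<1$, then (5) is a pmf, with pgf*

$$
\frac{\det(I-A)}{\det\{I-M(s)\}}\prod_B g_B(u_B(s)). \tag{6}
$$

*The ratio of determinants is a compound Poisson pgf. If a union $U$ of blocks contains the parents of all its blocks, then $X_U$ follows the model (5) formed from those blocks.*

The last statement shows that (1) obeys d-separation, which is separation in the moral graph of an ancestral set. This property holds for linear cyclic models (Spirtes, 1995), but can fail for discrete models with feedback (Neal, 2000).

Since the constant in (5) does not involve the innovations, they may depend on upstream counts in any way. For example, $\lambda$ in (1) may be replaced by $\lambda\exp\{-\sum_l\beta_{jl}F(x_l)\}$, for any function $F$ and coefficients of either sign. We need only that no arrow with $\beta_{jl}\ne0$ lies on a directed cycle of the combined graph. Summing over strongly connected components, downstream first, gives the same determinant. We do not study this extension further.

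### 2.2 Prior structure

Following Roy and Dunson (2020), we give the $D_j$ independent Dirichlet process priors, with base measures of full support on $(0,\infty)$. In model (1), $A$ has an independent prior. The observed graph is then the typical graph as well as the worst case.

**Lemma 2.** *For any random effects model, the graph of $P_D$ equals the observed graph with prior probability one.*

## 3. Theoretical properties

We first consider effects in the node potentials.

**Theorem 3.** *In model (3), two nodes are adjacent in the observed graph if and only if they lie in the same connected component of the graph of $P_\lambda$.*

Hence, for almost every $D$, a connected CONGA model has no two observed counts that are independent given the rest. Changing the edge potentials or adding higher-order terms cannot repair this. Our main theorem treats additive effects.

**Theorem 4.** *Let $\{P_\lambda\}$ be an additive model (4), and let $G$ be an undirected graph. The following are equivalent.*

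*(a) $P_D$ is Markov with respect to $G$ for every $D_1,\ldots,D_p$.*

*(b) $P_\lambda$ has the form (5), with $\rho(A)<1$ and with every $B\cup\mathrm{pa}(B)$ a clique of $G$. The partition and offspring laws do not depend on $\lambda$, and each innovation $g_B$ is an additive model on $\mathbb N^B$ with effects $\lambda_B$.*

By Lemma 2, it is enough for (a) to hold with positive prior probability. Conversely, (6) shows that every construction in (b) with all $\varphi_{Bl}(0)>0$ is an additive model. The proof writes $P_D(x)$ as a multilinear form in the mixing distributions. Equation (2) forces this form to factor, and Lagrange inversion identifies the factors as branching regressions.

**Corollary 5.**

*(i) For every $D$, the graph of (1) is the moral graph of the directed graph of $A$.*

*(ii) The observed graphs of additive models are exactly the moral graphs of directed graphs, with cycles allowed. A triangle-free graph occurs if and only if each of its components has at most one cycle.*

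*(iii) If an additive model on $p\ge4$ nodes has a chordless cycle as its observed graph, then its blocks in (b) are singletons and their arrows form a directed cycle.*

Thus a cycle requires feedback, and a nearest-neighbor grid of size at least $2\times3$ cannot occur at all.

The remaining results concern model (1).

**Theorem 6.** *The pmf $P_{A,D}$ determines $A$ and $D_1,\ldots,D_p$. Suppose further that $p$ is fixed, the true $A^0$ is in the support of its prior, and each true $D_j^0$ has a finite second moment. Then the posterior based on (1) is almost surely consistent at $(A^0,D^0)$, with the weak topology on the $D_j$.*

Identifiability holds at every parameter value, including those with reciprocal arrows.

For growing $p$, fix constants $\rho_0\in(0,1)$ and $a_0,\mu,\kappa>0$.

*Assumptions*

1. Every column sum of $A$ is at most $\rho_0$, and every nonzero entry is at least $a_0$.
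2. $E(X_j)\le\mu$ for all $j$.
3. $\int\lambda e^{-2\lambda}D_j(d\lambda)\ge\kappa$ for all $j$.

**Theorem 7.** *There is a constant $C$, depending only on $(\rho_0,a_0,\mu,\kappa)$, such that the following holds for $p\ge2$ and $\eta\in(0,1)$. Take $n\ge C\log(p/\eta)$ independent observations from a model (1) satisfying Assumptions 1–3. The estimator $\hat A$ of Section 4 uses $O(np^2)$ arithmetic operations. With probability at least $1-\eta$, it has the same directed graph as $A$, and*

$$
\max_{j,l}|\hat A_{jl}-A_{jl}|\le C\sqrt{\log(p/\eta)/n}.
$$

The rate is parametric although all $p$ random effect distributions are unknown.

## 4. Computation

Model (1) can be simulated exactly. In this case $M_{lj}(s)=u_l(s)A_{jl}$, and (6) gives the following scheme.

1. Draw $\lambda_j\sim D_j$ and place $\mathrm{Poi}(\lambda_j)$ events at node $j$.
2. Draw a Poisson process of closed walks. A rooted walk of length $r$ has intensity equal to the product of its weights in $A$, divided by $r$. Add an event for each visit to a node. This is a Markov loop ensemble (Le Jan, 2011).
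3. Let every event at $l$ produce $\mathrm{Poi}(A_{jl})$ new events at each $j$, recursively, and count all events.

Posterior computation needs no pseudo-likelihood. Given $A$, the posterior splits into $p$ independent univariate Dirichlet process mixtures. Updating a row of $A$ involves one factor of (1) and the determinant, which is affine in that row.

For graph selection, let $\omega(S)=\Pr(X_S=0)$ and

$$
\Delta(j,l\mid S)=\log\frac{\omega(S\cup\{j,l\})\,\omega(S)}{\omega(S\cup\{j\})\,\omega(S\cup\{l\})}.
$$

Let $\hat\Delta$ be its empirical version, set to zero when undefined. Put $\gamma=a_0\kappa e^{-2}$ and $d=\lceil4\mu/\gamma\rceil+1$. For power series $R$ and $N$, define

$$
T_{ab}(\alpha,\beta;R,N)=[z^a]\{R(z)e^{\alpha bz}\}\cdot[z^b]\{N(z)e^{\beta az}\}. \tag{7}
$$

The integer $b_0\ge2$ below depends only on the constants in the assumptions and is fixed in the proof. The first two steps adapt the greedy searches of Bresler (2015) and Bresler et al. (2019).

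(i) For each $j$, start from $S_j=\emptyset$. While $|S_j|<d$ and some $l\notin S_j\cup\{j\}$ has $\hat\Delta(j,l\mid S_j)>\gamma/2$, add $l$ to $S_j$.

(ii) Declare $l\in S_j$ a neighbor of $j$ if $\hat\Delta(j,l\mid S_j\setminus\{l\})>\gamma/2$.

(iii) Among observations in which the neighbors of $j$ vanish, divide the frequency of $X_j=a$ by that of $X_j=0$. For $a\le b_0$, use these ratios as the coefficients of a polynomial $\hat R_j$. For neighbors $j,l$, take the observations in which all their other neighbors vanish. Let $\hat T_{ab}$ be the frequency of $(X_j,X_l)=(a,b)$ divided by that of $(0,0)$.

(iv) Choose $(\hat W_{jl},\hat W_{lj})=(\alpha,\beta)$ to minimize $\max_{a\in\{1,2\},\,b\le b_0}|\hat T_{ab}-T_{ab}(\alpha,\beta;\hat R_j,\hat R_l)|$ over a grid of mesh $n^{-1/2}$ in
$$\Theta=(\{0\}\cup[a_0/e,1])^2\setminus\{(0,0)\}.$$
Set all other entries of $\hat W$ to zero.

(v) Starting from $\hat c=0$, repeat $n$ times the simultaneous update $\hat c_l\leftarrow\sum_j\hat W_{jl}e^{\hat c_j}$. Return $\hat A_{jl}=e^{\hat c_j}\hat W_{jl}$.

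## 5. Discussion

For additive effects, asking that a graph describe the observed counts determines the form of the model, and that form has an explicit likelihood. The same requirement rules out many graphs.

We have not classified effects that enter in ways other than (3) and (4). Negative dependence is possible within blocks and along arrows outside cycles, but we have no construction with inhibitory feedback. Theorems 6 and 7 assume singleton blocks and Poisson offspring. The constants $C$ and $b_0$ in Theorem 7 come partly from compactness and are not explicit. We have not evaluated the algorithms numerically.

## Appendix

We use the following form of the Lagrange formula (Good, 1960; Gessel, 1987). Let $\Phi,\phi_1,\ldots,\phi_p$ be formal power series. The equations $u_l=s_l\phi_l(u)$ have a unique formal solution. With $M_{lj}(s)=s_l\partial_j\phi_l(u(s))$,

$$
[s^x]\frac{\Phi(u(s))}{\det\{I-M(s)\}}=[z^x]\{\Phi(z)\phi(z)^x\}. \tag{8}
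$$

We also use

$$
\det(I-M)^{-1}=\exp\Big(\sum_{r\ge1}\operatorname{tr}M^r/r\Big). \tag{9}
$$

By Tonelli's theorem, identities built from sums, products and compositions of series with nonnegative coefficients may be evaluated at nonnegative arguments.

### Proof of Lemma 1

The product over blocks in (5) is the right side of (8) with $\Phi=\prod_Bg_B$. Consider the multitype branching process with offspring pgfs $\phi_l$. Its expected generation sizes $A^re_l$ are summable, so its total progeny is finite. The total progeny pgfs solve the equations for $u$, and hence equal $u$.

Thus $u$ and $M$ have nonnegative coefficients, $u(\mathbf 1)=\mathbf 1$, and $M(\mathbf 1)=A^\top$. Equations (8) and (9) give (6), which equals one at $s=\mathbf 1$. They also give the compound Poisson form.

For the last statement, fix $x_U$ and absorb the factors $\varphi_{Bl}^{x_l}$, $l\in U$, into the innovations of the blocks outside $U$. By the first part, the product over those blocks sums to $\det(I-A_{U^cU^c})^{-1}$. This does not depend on $x_U$. ∎

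### Proof of Lemma 2

Fix an edge of the observed graph, and an $x$ at which (2) fails for some $D$. The difference $f(D)$ of the two sides is weakly continuous, so it is nonzero at some finitely supported $D^*$. For each coordinate, choose small disjoint intervals around the atoms. Take them so small that $f$ stays nonzero when each atom is replaced by any distribution on its interval.

Condition on the normalized restrictions of each $D_k$ to these intervals and to the complement of their union. The masses of these sets remain Dirichlet distributed. Now $f$ is a polynomial in the masses that does not vanish identically on the product of simplices. It is therefore nonzero almost surely. ∎

### Proof of Theorem 3

The function $\Psi$ factors over connected components, and so do $Z$ and $P_D$. Nodes in different components are therefore nonadjacent.

Conversely, suppose (2) holds for $(i,j)$ and all $D$. Taking point masses shows that it holds for $\Psi$. Choose $\lambda^0,\lambda^1$ differing in every coordinate, and let $D_k\propto\delta_{\lambda_k^0}+t_k\delta_{\lambda_k^1}$ with $t_k>0$. Put

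$$
Q(t)=\sum_{\epsilon\in\{0,1\}^p}t^\epsilon/Z(\lambda_1^{\epsilon_1},\ldots,\lambda_p^{\epsilon_p}).
$$

At $x=0$, (2) says that $\epsilon_i$ and $\epsilon_j$ are uncorrelated under the weights in this sum. Hence $Q\,\partial_i\partial_jQ=\partial_iQ\,\partial_jQ$.

We use a standard argument for multiaffine polynomials (see Shpilka and Volkovich, 2010). The irreducible factors of $Q$ involve disjoint sets of variables. A factor involving both $t_i$ and $t_j$ would satisfy the same identity. It would then divide one of its own nonzero derivatives, which is impossible. So $Q$ factors across some set $U$ with $i\in U$ and $j\notin U$. Comparing coefficients,

$$
Z(\lambda^0)Z(\lambda^1)-Z(\lambda_U^0,\lambda_{U^c}^1)Z(\lambda_U^1,\lambda_{U^c}^0)=0.
$$

The set $U$ may depend on $(\lambda^0,\lambda^1)$. However, the product of these analytic functions over all possible $U$ vanishes on a dense set, so one of them vanishes identically. Then $Z$, and hence $\Psi$, factors across that $U$. ∎

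### Proof of Theorem 4

Under (b), integrating over $\lambda$ only replaces each $g_B$ by its mixture. So $P_D$ factors over cliques of $G$, which gives (a). Now assume (a).

*Step 1: a multilinear representation.* Each $K_l$, $l\ge1$, is $s_l$ times a series with positive constant term. Therefore $w=K(s)=(K_1(s),\ldots,K_p(s))$ is formally invertible, and

$$
K_l(s)=s_l\psi_l(K(s))
$$

for series $\psi_l$ with $\psi_l(0)>0$. Define $H$ by

$$
H(K(s))=K_0(s)\det\{\delta_{lj}-s_l\partial_j\psi_l(K(s))\}.
$$

Then $H(0)=K_0(0)>0$. By (8), every series $\Gamma$ satisfies

$$
[s^x]\{K_0(s)\Gamma(K(s))\}=[w^x]\{H(w)\psi(w)^x\Gamma(w)\}. \tag{10}
$$

Let $\pi_k(m)=\int\mathrm{Poi}(m;\lambda)D_k(d\lambda)$. Taking $\Gamma=\prod_k\sum_m\pi_k(m)w_k^m$ gives

$$
P_D(x)=Q_x(\pi):=\sum_{0\le\nu\le x}[w^{x-\nu}]\{H\psi^x\}\prod_k\pi_k(\nu_k).
$$

For any $m$, the vectors $(\pi_k(0),\ldots,\pi_k(m))$ form a convex set as $D_k$ varies. This set lies in no affine hyperplane, because $1,e^{-\lambda},\ldots,\lambda^me^{-\lambda}$ are linearly independent. It therefore has nonempty interior. So for each missing edge $(i,j)$ of $G$,

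$$
Q_xQ_{x+e_i+e_j}=Q_{x+e_i}Q_{x+e_j} \tag{11}
$$

holds as a polynomial identity in the indeterminates $\pi_k(m)$.

*Step 2: the blocks.* Link $j$ and $k$ if a monomial involving both $w_j$ and $w_k$ occurs in $\log H$ or in some $\log\psi_l$. Let the blocks be the connected components of these links. Define

$$
H_B(w_B)=H(w_B,0),\qquad
\psi_{Bl}(w_B)=\begin{cases}\psi_l(w_B,0),&l\in B,\\ \psi_l(w_B,0)/\psi_l(0),&l\notin B.\end{cases}
$$

Then $\psi_l=\prod_B\psi_{Bl}$, and $H=c_0\prod_BH_B$ for a constant $c_0>0$. With $F_{x,B}=H_B\prod_l\psi_{Bl}^{x_l}$, we obtain

$$
Q_x=c_0\prod_BQ_{x,B},\qquad
Q_{x,B}=\sum_{0\le\nu\le x_B}[w_B^{x_B-\nu}]\{F_{x,B}\}\prod_{k\in B}\pi_k(\nu_k). \tag{12}
$$

The coefficients of $Q_{x,B}$ are those of $F_{x,B}$ modulo the ideal $\mathcal I=(w_k^{x_k+1}:k\in B)$, listed in reverse. In particular $Q_{x,B}\ne0$. Let $\mathrm{pa}(B)$ consist of the $l\notin B$ for which $\psi_{Bl}$ is not constant.

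*Step 3: each $B\cup\mathrm{pa}(B)$ is a clique.* For each link, choose a monomial that witnesses it. Its coefficient in $\log H+\sum_lx_l\log\psi_l$ is a nonzero affine function of $x$. For each $l\in\mathrm{pa}(B)$, also choose a nonconstant monomial of $\psi_{Bl}$. Fix $x\in\mathbb N^p$ that dominates all the chosen exponents and at which none of the affine functions vanishes.

We claim that $Q_{x,B}$ is irreducible. It is homogeneous of degree one in each group of variables $\pi_k(\cdot)$, $k\in B$. Its factors are also homogeneous in each group, so a proper factorization would split $B$ into nonempty sets $B'$ and $B''$. Modulo $\mathcal I$, the series $F_{x,B}$ would then be a series in $w_{B'}$ times a series in $w_{B''}$. Its logarithm would have no monomial outside $\mathcal I$ involving both sets. This contradicts the choice of $x$, since some link joins $B'$ to $B''$.

Next, $Q_{x+e_i,B}$ is not proportional to $Q_{x,B}$ when $i\in B\cup\mathrm{pa}(B)$. If $i\in B$, it contains the new variable $\pi_i(x_i+1)$. If $i\in\mathrm{pa}(B)$, proportionality would make $\psi_{Bi}$ constant modulo $\mathcal I$, because $F_{x,B}$ is invertible. The choice of $x$ excludes this.

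The two forms have the same degree, and the forms of other blocks involve other variables. So the irreducible polynomial $Q_{x,B}$ does not divide $Q_{x+e_i}$. For distinct $i,j\in B\cup\mathrm{pa}(B)$, it thus divides the left side of (11) but not the right side. Hence $(i,j)$ is an edge of $G$.

*Step 4: the factors have branching form.* Put $J_B(z_B)=(K_l(z_B,0))_{l\in B}$ and $f_B(z_B)=K_0(z_B,0)$. For $l\notin B$, put $\chi_{Bl}=\psi_{Bl}\circ J_B$. Apply (10) at the exponent $(x_B,0)$, with

$$
\Gamma(w)=e^{\lambda_B\cdot(w_B-\mathbf 1)}\prod_{l\notin B}\psi_{Bl}(w_B)^{x_l}.
$$

This evaluates the factors in (12) when the $D_k$ are point masses. For all $x$ and all $\lambda\ge0$, it gives

$$
P_\lambda(x)=c_0\prod_B[z_B^{x_B}]\Big\{f_B(z_B)\,e^{\lambda_B\cdot(J_B(z_B)-\mathbf 1)}\prod_{l\notin B}\chi_{Bl}(z_B)^{x_l}\Big\}. \tag{13}
$$

The series $f_B$ and $J_B$ have nonnegative coefficients. So does $\chi_{Bl}$, because the relation $K_l=s_l\psi_l(K)$ gives

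$$
\partial_lK_l(z_B,0)=\psi_l(0)\,\chi_{Bl}(z_B),\qquad l\notin B.
$$

*Step 5: normalization.* Define $u(s)$ by $J_B(u_B(s))=K_B(s)$ for all $B$. For $l\in B$ we have $J_l(z_B)=z_l\psi_{Bl}(J_B(z_B))$, and so $K_l=u_l\psi_{Bl}(K_B)$. Comparing with $K_l=s_l\psi_l(K)$ gives

$$
u_l=s_l\chi_l(u),\qquad \chi_l(u):=\prod_{B\not\ni l}\chi_{Bl}(u_B).
$$

Thus $u_l$ has nonnegative coefficients and linear term $s_l$. The series $K_l=J_l(u_B)$ dominates $\psi_l(0)u_l$ coefficientwise. Since clusters have finite means, $u^*=u(\mathbf 1)$ and all $\partial_ju_l(\mathbf 1)$ are finite. Also $u_l^*=\chi_l(u^*)\ge1$ and $J_B(u_B^*)=\mathbf 1$.

Let $M_{lj}(s)=s_l\partial_j\chi_l(u(s))$. The chain rule gives $\partial_ju_l(\mathbf 1)\ge M_{lj}(\mathbf 1)\,\partial_ju_j(\mathbf 1)\ge M_{lj}(\mathbf 1)$, so $M(\mathbf 1)$ is finite. Applying (8) and (9) to (13) at $\lambda=0$ gives

$$
K_0(s)=c_0\prod_Bf_B(u_B(s))\,\exp\Big\{\sum_r\operatorname{tr}M(s)^r/r\Big\}.
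$$

As $K_0(\mathbf 1)=1$, every $f_B(u_B^*)$ is finite, and so is $\sum_r\operatorname{tr}M(\mathbf 1)^r/r$. By (9), $\det\{I-tM(\mathbf 1)\}$ has no zero for $t\in[0,1]$. The Perron–Frobenius theorem then gives $\rho(M(\mathbf 1))<1$.

In (13), replace $z_j$ by $u_j^*z_j$, and divide $f_B$ and $\chi_{Bl}$ by their values at $u_B^*$. All the series become pgfs, and the innovations are additive models. The expression changes only by a constant, because $(u^*)^x\prod_l\chi_l(u^*)^{-x_l}=1$. The offspring means are $A_{jl}=u_j^*M_{lj}(\mathbf 1)/u_l^*$, so $\rho(A)<1$. By Lemma 1 the constant in front is $\det(I-A)$. This proves (b). ∎

### Proof of Corollary 5

(i) The factorization (1) shows that its graph is contained in the moral graph. Let $m_j=\int\lambda e^{-\lambda}dD_j/\int e^{-\lambda}dD_j>0$. At $x=0$, the ratio of the two sides of (2) is

$$
(1+A_{ij}/m_i)(1+A_{ji}/m_j).
$$

This exceeds one if an arrow joins $i$ and $j$. If there is no such arrow but both are parents of $k$, the ratio at $x=e_k$ is

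$$
\frac{m_k(m_k+A_{ki}+A_{kj})}{(m_k+A_{ki})(m_k+A_{kj})}<1.
$$

(ii) Apply Theorem 4 with $G$ the observed graph. It contains the cliques $B\cup\mathrm{pa}(B)$, and by the factorization it has no other edges. Choose one node in each block, and make the rest of that clique its parents. The resulting moral graph is $G$. Conversely, by (i), small positive weights realize the moral graph of any directed graph.

A triangle-free moral graph has at most one parent per node. So no component has more edges than nodes, which means that each has at most one cycle. Conversely, orient such a component around its cycle and away from it, or away from a root if it is a tree.

(iii) Each clique covers at most one of the $p$ edges. There must therefore be $p$ singleton blocks, each with one parent and each covering a different edge. This orients the cycle. ∎

### Proof of Theorem 6

Let $g_j(z)=\int e^{\lambda(z-1)}dD_j=\sum_a\pi_j(a)z^a$, and put

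$$
c_l=\sum_jA_{jl},\qquad W_{jl}=e^{-c_j}A_{jl},\qquad R_j(z)=g_j(e^{-c_j}z)/g_j(0).
$$

Since $\prod_je^{-(Ax)_j}=\prod_le^{-c_lx_l}$, model (1) satisfies

$$
P(x)/P(0)=\prod_j[z^{x_j}]\{R_j(z)e^{(Wx)_jz}\}. \tag{14}
$$

In particular,

$$
\frac{P(ae_j)}{P(0)}=[z^a]R_j,\qquad \frac{P(ae_j+be_l)}{P(0)}=T_{ab}(W_{jl},W_{lj};R_j,R_l). \tag{15}
$$

The next lemma separates the two directions of an edge.

**Lemma 8.** *Let $R$ and $N$ be real formal series with constant term one and positive linear coefficients. The map $(\alpha,\beta)\mapsto(T_{ab})_{a\in\{1,2\},\,b\ge0}$ is injective on $[0,\infty)^2$. Its differential is injective on $(0,\infty)^2$.*

*Proof.* After rescaling $\alpha$ and the argument of $R$, write $R=1+z+(1+v)z^2/2+\cdots$. With $\vartheta=z\,d/dz$,

$$
\sum_bT_{1b}z^b=(1+\alpha\vartheta)(e^{\beta z}N),\qquad
2\sum_bT_{2b}z^b=\{v+(1+\alpha\vartheta)^2\}(e^{2\beta z}N). \tag{16}
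$$

Suppose that distinct pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ give the same array. Since $T_{11}=(1+\alpha)(N'(0)+\beta)$, we may assume $\alpha>\alpha'$ and $\delta=\beta'-\beta>0$. Put $w=e^{\delta z}$ and $h=\vartheta N/N$. The first series in (16) gives

$$
h=\frac{w(1+\alpha'\beta'z)-1-\alpha\beta z}{\alpha-\alpha'w}.
$$

The second gives $\mathcal E(\alpha,\beta)=w^2\mathcal E(\alpha',\beta')$, where

$$
\mathcal E(\alpha,\beta)=v+\{1+\alpha(2\beta z+h)\}^2+\alpha^2(2\beta z+\vartheta h).
$$

The series $z$ and $e^{\delta z}$ are algebraically independent. So this is an identity of rational functions of $(z,w)$, with $\vartheta=z\partial_z+\delta zw\partial_w$.

At $w=0$ we have $h=-1/\alpha-\beta z$ and $\vartheta h=-\beta z$. The identity becomes $v+\alpha^2\beta^2z^2+\alpha^2\beta z=0$, so $v=\beta=0$. If $\alpha'>0$, the same computation at $w=\infty$ gives $\beta'=0$, which is impossible. Hence $\alpha'=0$ and $h=(w-1)/\alpha$. The identity now reads $w^2+\alpha\delta zw=w^2$, a contradiction.

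For the differential, let $\alpha,\beta>0$. By the formula for $T_{11}$, a nonzero null direction can be scaled to $(t,-1)$ with $t>0$. Put $F_a=e^{a\beta z}N$ and $k=\vartheta F_1/F_1$. Differentiating the first series in (16) gives $k=(1+\alpha)z/(t-\alpha z)$, which is bounded at infinity. Differentiating the second gives

$$
t\,\vartheta(1+\alpha\vartheta)F_2=\{v+(1+\alpha\vartheta)^2\}(zF_2).
$$

Divide by $F_2$ and use $\vartheta F_2/F_2=\beta z+k$. Both sides become rational in $z$. At infinity the left side is $O(z^2)$, while the right side is asymptotic to $\alpha^2\beta^2z^3$. This is a contradiction. ∎

*Identifiability.* By (15) and Lemma 8, $P$ determines the $R_j$ and $W$. The vector $c$ solves $c=W^\top e^c$, with the exponential taken coordinatewise. Call a solution subcritical if $\rho(\operatorname{diag}(e^c)W)<1$.

For any other solution $c'$, convexity gives $c'-c\ge A^\top(c'-c)$. Since $(I-A^\top)^{-1}$ is nonnegative, $c'\ge c$. By symmetry there is only one subcritical solution. This determines $c$ and $A$. The normalization $g_j(1)=1$ then determines $g_j$, and uniqueness of Laplace transforms determines $D_j$.

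*Continuity of the inverse.* Suppose $P_{A_n,D_n}\to P_{A,D}$ pointwise. All ratios in (15) converge. The entries $T_{11}$ keep $W_n$ bounded, so Lemma 8 gives $W_n\to W$. As $I-A^\top$ is invertible, the implicit function theorem gives solutions of $c'=W_n^\top e^{c'}$ that tend to $c$. They are subcritical for large $n$, and so equal $c_n$. Thus $A_n\to A$.

It follows that $\pi_{jn}(a)/\pi_{jn}(0)\to\pi_j(a)/\pi_j(0)$. Summing over $a$, Fatou's lemma gives $\limsup_n\pi_{jn}(0)\le\pi_j(0)$. On the other hand,

$$
\prod_j\pi_{jn}(0)=P_{A_n,D_n}(0)/\det(I-A_n)\to\prod_j\pi_j(0).
$$

Hence $\pi_{jn}\to\pi_j$ for every $j$. The Laplace transforms of the $D_{jn}$ then converge on $[0,1]$ to that of $D_j$, so $D_{jn}\to D_j$ weakly.

*Consistency.* Choose $0<a<b<\infty$ with $D_j^0((a,b))>1/2$ for all $j$. Near $(A^0,D^0)$, the $j$th factor of (1) is at least $\tfrac12e^{-b-(Ax)_j}a^{x_j}/x_j!$. So, uniformly in a neighborhood,

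$$
0\le-\log P_{A,D}(x)\le C(1+\|x\|^2).
$$

By the implicit function theorem, $u$ and the ratio of determinants in (6) extend analytically to a neighborhood of $\mathbf 1$. The moment condition therefore gives $E\|X\|^2<\infty$ under the truth. By dominated convergence, the Kullback–Leibler divergence tends to zero as $(A,D)\to(A^0,D^0)$.

The Dirichlet process priors have full weak support, so every Kullback–Leibler neighborhood of the truth has positive prior mass. The theorem of Schwartz (1965) then says that every weak neighborhood of the true pmf has posterior mass tending to one almost surely. Continuity of the inverse completes the proof. ∎

### Proof of Theorem 7

Throughout, $C$ depends only on $(\rho_0,a_0,\mu,\kappa)$. Two nodes are called neighbors if an arrow joins them.

*Step 1: conditioning on zeros.* Suppose $x$ vanishes on all neighbors of a set $U$ that lie outside $U$. Those nodes contribute the factor one in (14), so

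$$
P(x)=\frac{P(x_U,0)}{P(0)}\,P(0,x_{U^c}).
$$

Hence $\Delta(j,l\mid S)=0$ if $S$ contains all neighbors of $j$. It also follows that, with the correct neighbors, the population versions of the ratios in (iii) are those in (15).

*Step 2: neighbors are always detected.* Given $\lambda$, the vector $X$ is compound Poisson by (6). The number of its summands that are nonzero on $S$ is Poisson, with mean at most $\sum_{j\in S}E(X_j\mid\lambda)$. Jensen's inequality gives

$$
\omega(S)\ge e^{-\mu|S|}. \tag{17}
$$

Let $h_k(S)$ be the probability that the branching cluster rooted at $k$ meets $S$. Let $L_k(t)=\log\int e^{-\lambda t}dD_k$. Let $\nu(S)$ be the intensity of summands meeting $S$ in the compound Poisson law given by the ratio of determinants. By (6),

$$
\log\omega(S)=-\nu(S)+\sum_kL_k(h_k(S)).
$$

Take distinct $j,l\notin S$. By inclusion–exclusion, the term $-\nu$ contributes a nonnegative amount to $\Delta(j,l\mid S)$. Likewise,

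$$
h_k(S\cup\{j,l\})=h_k(S\cup\{j\})+h_k(S\cup\{l\})-h_k(S)-\delta_k,
$$

where $\delta_k$ is the probability that the cluster meets both $j$ and $l$ but not $S$. The function $L_k$ is convex and decreasing, and all arguments involved lie in $[0,2]$. So the $k$th term contributes at least $-\delta_kL_k'(2)\ge\kappa\delta_k$.

If $A_{jl}>0$, the cluster rooted at $l$ equals $e_l+e_j$ with probability $A_{jl}e^{-c_l-c_j}\ge a_0e^{-2}$. By symmetry in $j$ and $l$, we conclude that $\Delta(j,l\mid S)\ge\gamma$ for all neighbors $j,l$ and every $S$ containing neither.

*Step 3: recovery of the neighbors.* Put $\varepsilon=\sqrt{\log(p/\eta)/n}$. Consider the events that prescribe values in $\{0,\ldots,b_0\}$ for at most $2d+2$ coordinates. There are at most $\{(b_0+2)p\}^{2d+2}$ of them. By Hoeffding's inequality, with probability at least $1-\eta$ all their empirical frequencies have error at most $C\varepsilon$. We work on this event.

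The sample size condition makes $\varepsilon$ smaller than any prescribed constant. By (17), all ratios and values $\hat\Delta$ used by the algorithm have error at most $C\varepsilon<\gamma/4$.

Each addition in (i) increases $\log\{\omega(S_j\cup\{j\})/\omega(S_j)\}$ by at least $\gamma/4$. This quantity starts at or above $-\mu$ and never exceeds zero, so there are fewer than $d$ additions. By Step 2, the final $S_j$ contains every neighbor of $j$. By Steps 1 and 2, (ii) retains exactly the neighbors.

*Step 4: recovery of directions and weights.* We have $E\lambda_j\le EX_j\le\mu$, so $\pi_j(0)\ge e^{-\mu}$. Thus $R_j$ has constant term one, all coefficients in $[0,e^\mu]$, and linear coefficient at least $\kappa/e$. The set $\mathcal R$ of such series is compact under coefficientwise convergence. For neighbors, $(W_{jl},W_{lj})\in\Theta$.

We claim that there are $b_0\ge2$ and $\sigma>0$ such that

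$$
\max_{a\in\{1,2\},\,b\le b_0}|T_{ab}(\theta;R,N)-T_{ab}(\theta';R,N)|\ge\sigma\|\theta-\theta'\| \tag{18}
$$

for all $\theta,\theta'\in\Theta$ and $R,N\in\mathcal R$. This defines $b_0$.

If the claim fails, take counterexamples with $b_0=m$ and $\sigma=1/m$. Pass to a subsequence along which $R_m$, $N_m$, $\theta_m$, $\theta_m'$ and the unit direction of $\theta_m-\theta_m'$ converge. Distinct limits of $\theta_m$ and $\theta_m'$ contradict injectivity in Lemma 8. If the limits coincide, the limiting direction is annihilated by the differential of every $T_{ab}$. In $(0,\infty)^2$ this again contradicts Lemma 8. On an axis, the direction lies along that axis, because the three pieces of $\Theta$ are separated. But $T_{11}$ has nonzero derivative along either axis. This proves (18).

Each $T_{ab}$ is a polynomial in $\theta$ and finitely many coefficients. The grid point nearest the truth therefore has discrepancy at most $C\varepsilon$ in (iv), and so does the minimizer. By (18), $|\hat W_{jl}-W_{jl}|\le C\varepsilon$. Once $C\varepsilon<a_0/e$, the supports of $\hat W$ and $W$ agree.

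*Step 5: from $W$ to $A$.* Let $\tau=-\tfrac12\log\rho_0$, and consider the box $\{y:0\le y\le c+\tau\mathbf 1\}$. On it, $y\mapsto W^\top e^y$ has fixed point $c$ and Lipschitz constant at most $\rho_0e^\tau=\sqrt{\rho_0}$ in the supremum norm. Columns have fewer than $d$ nonzero entries, so $y\mapsto\hat W^\top e^y$ differs from this map by at most $C\varepsilon$.

By monotonicity, the latter map takes values between $0$ and $c+(\sqrt{\rho_0}\,\tau+C\varepsilon)\mathbf 1$. It thus preserves the box for small $\varepsilon$. After $n$ iterations,

$$
\|\hat c-c\|_\infty\le\rho_0^{n/2}+C\varepsilon/(1-\sqrt{\rho_0}).
$$

This gives the stated bound on $\hat A$.

Finally, (i) and (ii) evaluate $O(p^2)$ statistics at cost $O(n)$ each. At most $dp$ pairs are retained, and the grid has $O(n)$ points. So (iii)–(v) cost $O(np)$. ∎
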